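# Stick tails and the recovery of finite normal mixtures with unknown common variance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the posterior of a univariate normal mean mixture with unknown common variance when the data come from a mixture of $k$ components. The mixing distribution has a fixed stick-breaking prior with independent, identically distributed sticks. Under mild conditions on the prior densities, we find two regimes, separated by the right tail of the logit of a stick. If that tail is exponential or heavier, the posterior recovers the variance and the mixing distribution at rate $n^{-1/2+o(1)}$. This covers the Dirichlet process, every beta two-parameter process and probit-normal sticks. If the log density of the logit behaves like $-bx^\beta$ with $\beta>1$, no polynomial rate is attained. Each true component then dissolves into a normal cloud of atoms, and the largest weight tends to zero. We determine the logarithm of the error to first order, including the constant. For logit-normal sticks with scale $s$, the variance is underestimated by $\exp[-\{1+o(1)\}(\tfrac32ks\log n)^{2/3}]$. In both regimes we also obtain the leading term of the log marginal likelihood ratio.

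*Some key words*: Beta two-parameter process; Dirichlet process; Gauss quadrature; Hankel determinant; Logit stick-breaking; Marginal likelihood; Mixing distribution; Posterior contraction.

## 1. INTRODUCTION

### 1·1. *Normal mean mixtures with stick-breaking priors*

This paper concerns the large-sample behaviour of the posterior in the hierarchical model

$$
(X_i\mid Y_i,v)\sim\mathscr N(Y_i,v),\qquad (Y_i\mid P)\sim P\quad(i=1,\ldots,n),\qquad P=\sum_{j=1}^\infty p_j\delta_{Z_j},\tag{1}
$$

where

$$
p_j=V_jU_j,\qquad U_j=\prod_{i<j}(1-V_i)=\sum_{i\ge j}p_i.\tag{2}
$$

The sticks $V_j$ are copies of a variable $V$ in $(0,1)$, the atoms $Z_j$ have distribution $H$ on the real line, and the variance $v$ has a prior of its own. All these variables are independent, and $\Pi$ denotes their joint law. Given $(P,v)$ the observations have density $f_{P,v}=P*\phi_v$, where $\phi_v$ is the $\mathscr N(0,v)$ density.

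Taking $V\sim\mathrm{Be}(a,b)$ gives the beta two-parameter process $\mathscr B(a,b,H)$ of Ishwaran & Zarepour (2000), which is a Dirichlet process when $a=1$ (Sethuraman, 1994). One can also take the probit of $V$ to be normal (Rodríguez & Dunson, 2011), or its logit (Ren et al., 2011; Rigon & Durante, 2021). The choice among these is often made for computational convenience.

### 1·2. *Finite mixture modelling*

Ishwaran & Zarepour (2000) suggested that the law of the sticks affects how well (1) uncovers a finite mixture, and proposed $\mathscr B(\alpha,1,H)$ for that purpose. To examine the question, suppose that the data are independent with density

$$
f_0=f_{P_0,v_0},\qquad P_0=\sum_{l=1}^kw_l\delta_{\theta_l},\tag{3}
$$

where $k\ge1$, the $w_l$ are positive and the $\theta_l$ are distinct.

The number of distinct $Y_i$ is inconsistent for $k$ even under a fixed Dirichlet process (Miller & Harrison, 2014), so we ask instead where the posterior puts the mass of $P$. Nguyen (2013) and, for an unknown common scale, Bariletto et al. (2026) derive rates for $P$ from rates for the density by means of inverse inequalities. That approach cannot separate priors which estimate the density equally well. The closest result to ours is due to Ascolani (2026). For a Dirichlet process, a location kernel of known scale and a compact parameter set, he proves that the first $k$ atoms recover $P_0$ at rate $n^{-1/2+o(1)}$. He conjectures that the mass concentrates in the same way for other beta sticks.

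An unknown variance changes the problem. For $0<t<v_0$,

$$
f_{\mu_t,\,v_0-t}=f_0,\qquad \mu_t=P_0*\mathscr N(0,t).\tag{4}
$$

When $H$ is normal, all these pairs lie in the weak support of the prior. The likelihood cannot choose among them, and the prior must do so. The same identity slows estimation in finite mixtures (Lindsay, 1989; Ho & Nguyen, 2016; Wu & Yang, 2020). We show that beta and probit-normal sticks select $t=0$ at nearly the parametric rate, whereas logit-normal sticks select a positive $t$ that decreases more slowly than any power of $n$.

We compare the prior mass of parts of a shrinking neighbourhood of $f_0$ with a lower bound on the marginal likelihood, as do Castillo (2008), Rousseau & Mengersen (2011) and Ascolani (2026). Moment matrices were applied to mixtures by Lindsay (1989), and moment matching was used to bound prior mass by Ghosal & van der Vaart (2001). Here the number of relevant moments diverges, and the upper and lower bounds have to agree to first order.

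The results are stated in § 2, and § 3 reduces them to calculations under the prior. In § 4 we bound the probability that $P$ imitates $\mu_t$. The two theorems are proved in §§ 5 and 6, and § 7 discusses their scope.

## 2. POSTERIOR LIMITS

### 2·1. *Conditions*

Throughout, the data follow (3), the prior does not depend on $n$, and the following two conditions hold.

*Condition* 1. The distribution $H$ has a bounded density, which is bounded away from zero near each $\theta_l$, and $\int\exp(c_H|y|)\,dH<\infty$ for some $c_H>0$. The prior for $v$ has a bounded density, which is bounded away from zero near $v_0$.

*Condition* 2. The logit $\xi=\log\{V/(1-V)\}$ has a density $g$ such that, for some $a,C>0$ and all real $x$,

$$
\exp\{-C(1+|x|)^C\}\le g(x)\le C\min(1,e^{ax}).\tag{5}
$$

Condition 1 allows a normal $H$ and an inverse-gamma prior for $v$. Condition 2 holds for all three families in § 1·1.

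Write $d_1$ for the first Wasserstein distance, and put

$$
\mathscr L_n=\prod_{i=1}^n\frac{f_{P,v}(X_i)}{f_0(X_i)},\qquad m_n=\int\mathscr L_n\,d\Pi.
$$

An event holds *asymptotically* if its posterior probability tends to one in probability under $f_0$. Convergence *under the posterior* is understood in the same sense.

### 2·2. *Exponential and heavier tails*

THEOREM 1. *Assume* (3) *and Conditions* 1 *and* 2, *and suppose that* $-\log g(x)/x\to b\in[0,\infty)$ *as* $x\to\infty$. *Then, for each* $\eta>0$, *asymptotically*

$$
U_{k+1}+|v-v_0|+d_1(P,P_0)\le n^{-1/2+\eta},
$$

*and the pairs* $(p_1,Z_1),\ldots,(p_k,Z_k)$ *are, in some order, within* $n^{-1/2+\eta}$ *of the pairs* $(w_l,\theta_l)$. *Moreover,*

$$
\log m_n=-\{k+b/2+o_p(1)\}\log n.
$$

For $\mathscr B(a,b,H)$ the limit in the hypothesis is the parameter $b$. Thus every beta two-parameter process is suitable for finite mixture modelling in this sense. To the order shown, $\mathscr B(\alpha,1,H)$ behaves for every $\alpha$ like a Dirichlet process with concentration one. If the probit of $V$ is normal with variance $s^2$, the theorem applies with $b=1/s^2$.

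### 2·3. *Lighter tails*

THEOREM 2. *Assume* (3) *and Conditions* 1 *and* 2, *and suppose that* $-\log g(x)/x^\beta\to b\in(0,\infty)$ *as* $x\to\infty$, *where* $\beta>1$. *Let*

$$
r_n=\left[2b(\beta-1)\left\{\frac{\beta}{k(2\beta-1)}\right\}^{\beta}(\log n)^{\beta-1}\right]^{1/(2\beta-1)}.\tag{6}
$$

(i) *For each* $\eta>0$, *asymptotically*

$$
n^{-(1+\eta)/r_n}\le v_0-v\le n^{-(1-\eta)/r_n}.
$$

*For some constants* $c,C>0$, *asymptotically* $c\le d_1(P,P_0)/(v_0-v)^{1/2}\le C$.

(ii) *Restrict* $P$ *to the points whose nearest true mean is* $\theta_l$, *and apply the map* $y\mapsto(y-\theta_l)/(v_0-v)^{1/2}$. *Under the posterior, the resulting measure converges weakly to* $w_l\,\mathscr N(0,1)$. *In particular,* $\max_jp_j\to0$.

(iii) *The marginal likelihood ratio satisfies*

$$
\log m_n=-\{1+o_p(1)\}\frac{k(2\beta-1)}{4(\beta-1)}\,r_n\log n.
$$

If the logit of $V$ is normal with variance $s^2$, then $\beta=2$ and $b=1/(2s^2)$, so that

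$$
v_0-v=\exp\left[-\{1+o(1)\}\left(\tfrac32ks\log n\right)^{2/3}\right].\tag{7}
$$

The probit and logit links therefore lead to opposite conclusions about clustering. The posterior probability that two future observations share a component is $E(\sum p_j^2\mid X_1,\ldots,X_n)$. It tends to the correct value $\sum w_l^2$ under the probit link, and to zero under the logit link.

Among stick laws satisfying Condition 2 with $-\log g(x)\sim bx^\beta$ for some $b,\beta>0$, the theorems give a dichotomy: a polynomial rate is attained if and only if $\beta\le1$. Equivalently, $E(U_N^{-\lambda})=\infty$ for some $\lambda>0$, where $N\ge2$ is arbitrary. Ishwaran & Zarepour (2000, Theorem 2) used the positive moments of $U_N$ to assess truncation. Within this class, its negative moments decide whether a finite mixture is recovered at a polynomial rate.

The same limits govern the truncations used in blocked Gibbs sampling. Let $P_N$ be obtained from $P$ by replacing $V_N$ with one.

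COROLLARY 1. *Under the assumptions of either theorem, if* $N\ge(\log n)^2$, *the posteriors of the sticks, atoms and variance based on* $f_{P,v}$ *and on* $f_{P_N,v}$ *differ by* $o_p(1)$ *in total variation.*

*Proof.* As in Ishwaran & James (2001), the two sampling laws are within $2nU_N$ in $L_1$. The unnormalised posteriors, with likelihoods divided by $\prod f_0(X_i)$, therefore have expected $L_1$ distance at most $2n\{E(1-V)\}^{N-1}$. By either theorem this is $o_p(m_n)$. □

## 3. REDUCTION TO PRIOR PROBABILITIES

### 3·1. *Notation*

Unless stated otherwise, the positive constants $c$ and $C$ depend only on $f_0$ and the prior, and may change from line to line. Let $G$ be standard normal, let $K$ be the Kullback–Leibler divergence $\int f_0\log(f_0/f_{P,v})$, and put

$$
t=v_0-v,\qquad \omega(y)=\prod_{l=1}^k(y-\theta_l),\qquad \rho=\min(|\omega|,1).
$$

The zeros of $\omega$ are simple, so

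$$
H(\rho\le x)\le Cx\quad(x>0).\tag{8}
$$

A triangular change of variables shows that $(p_1,\ldots,p_{J-1},U_J)$ has density

$$
\frac{g(\xi_1)\cdots g(\xi_{J-1})}{p_1\cdots p_{J-1}U_J},\qquad \xi_j=\log(p_j/U_{j+1}),\tag{9}
$$

with respect to Lebesgue measure on any $J-1$ of its coordinates. By (5), $E(V^{-a/2})<\infty$.

The measure $P^{(j)}=U_j^{-1}\sum_{i\ge j}p_i\delta_{Z_i}$ is a copy of $P$, independent of the first $j-1$ sticks and atoms. Almost surely $U_j$ decreases at least geometrically and $Z_j^2/j\to0$. Hence

$$
\int\exp(\lambda y^2)\,dP<\infty\quad\text{almost surely, for every }\lambda.\tag{10}
$$

For small $\varepsilon$ we always write $L=\log(1/\varepsilon)$. Let $E_\varepsilon$ be the event that $\exp(c_H|Z_j|)$ and $\int\exp(c_H|y|)\,dP^{(j)}$ are at most $\exp(L^2)$ for all $j\le L^2$. Markov's inequality gives $\Pi(E_\varepsilon^c)\le CL^2e^{-L^2}$. On $E_\varepsilon$, splitting the integral at $|y|=2L^2/c_H$ gives

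$$
|Z_j|\le CL^2,\qquad \int|y|^i\,dP^{(j)}\le\{C(L^2+i)\}^i\qquad(j\le L^2,\ i\ge1).\tag{11}
$$

Fix a bounded interval $I$ with $f_0$-probability above $3/4$. Choose $\bar v$ so that $I$ has $f_{P,v}$-probability at most $1/2$ whenever $v>\bar v$. Define

$$
A_\varepsilon=E_\varepsilon\cap\{v\le\bar v\}\cap\left\{\left|\int x^i(f_{P,v}-f_0)\,dx\right|\le\varepsilon\ \text{ for all }i\le L^{2/3}\right\}.
$$

### 3·2. *Three lemmas*

The first lemma is a version of the testing argument of Ghosal, Ghosh & van der Vaart (2000).

LEMMA 1. *We have* $\log m_n\ge\log\Pi(K\le1/n)-O_p(1)$. *If* $\varepsilon=n^{-1/2}\exp\{(\log n)^{3/4}\}$, *then for any events* $B_n$ *in the parameter space,*

$$
\int_{B_n}\mathscr L_n\,d\Pi=O_p\{\Pi(B_n\cap A_\varepsilon)+e^{-L^2/2}\}.
$$

*Proof.* Under $f_0$, $E(\log\mathscr L_n)_+\le E\mathscr L_n=1$, and hence $E(\log\mathscr L_n)_-\le nK+1$. The first assertion follows from Jensen's inequality under the prior conditioned on $K\le1/n$.

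Let $\Omega_n$ be the event that more than two thirds of the data lie in $I$, and that the sample moments of orders up to $L^{2/3}$ are within $\varepsilon/2$ of those of $f_0$. The Marcinkiewicz–Zygmund inequality bounds the $L_Q$ norm of the centred $i$th sample moment by $C(Q/n)^{1/2}\|X_1^i\|_Q$. Take $Q=L^2$. Under $f_0$, and by (11) under any parameter in $E_\varepsilon\cap\{v\le\bar v\}$, this is at most

$$
n^{-1/2}\exp\{O(L^{2/3}\log L)\}\le\varepsilon/(2e).
$$

Each deviation therefore exceeds $\varepsilon/2$ with probability at most $e^{-L^2}$.

It follows that $\Omega_n$ has probability tending to one under $f_0$. It has probability at most $e^{-L^2}$ under every parameter in $E_\varepsilon\setminus A_\varepsilon$, the case $v>\bar v$ being covered by Hoeffding's inequality. Take the expectation of $1_{\Omega_n}\int_{B_n}\mathscr L_n\,d\Pi$ and apply Markov's inequality. □

For a polynomial $q$, let $\|q\|$ be the sum of the absolute values of its coefficients. When $t=0$, set $\mu_t=P_0$.

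LEMMA 2. *On* $A_\varepsilon\cap\{t\ge0\}$, *for* $q$ *of degree at most* $d$, *where* $1\le d\le L^{2/3}$, *and for positive even* $r\le L^{2/3}/k$,

$$
\left|\int q\,dP-\int q\,d\mu_t\right|\le(Cd)^d\|q\|\varepsilon,\tag{12}
$$

$$
\int\omega^r\,dP\le(Cr)^{kr}(t^{r/2}+\varepsilon).\tag{13}
$$

*On* $A_\varepsilon\cap\{t<0\}$ *we have* $|t|+\int\rho^2\,dP\le C\varepsilon$.

*Proof.* The Hermite polynomial $x\mapsto E(x+\sqrt{-v}\,G)^i$ has mean $y^i$ under $\mathscr N(y,v)$, and its norm is at most $(Ci)^i$ for $i\ge1$. With (4) this gives (12). Taking $q=\omega^r$ gives (13), because $|\omega(\theta_l+t^{1/2}G)|\le Ct^{1/2}(1+|G|)^k$.

If $t=-s^2<0$, then $f_{P,v}=\{P*\mathscr N(0,s^2)\}*\phi_{v_0}$. The same argument gives $\int E\omega^2(y+sG)\,dP(y)\le C\varepsilon$. With probability at least one half, $y+sG$ is at distance at least $s/(2k)$ from every $\theta_l$. Hence $s^2\le C\varepsilon$. The bound on $\int\rho^2\,dP$ follows since $\rho$ is Lipschitz. □

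LEMMA 3. *There are constants* $t_0,C_0,C$ *with the following property. Suppose that* $0<t\le t_0$, *that* $P$ *gives mass at least* $1/2$ *to* $\{|y|\le1+\max|\theta_l|\}$, *and that* $P=Q_1+\cdots+Q_k$ *for nonnegative measures* $Q_l$. *Then, for every integer* $r\ge1$,

$$
K^{1/2}\le C\sum_{l=1}^k\left\{\sum_{i=0}^{r-1}\left|\int(y-\theta_l)^i\,dQ_l-w_lt^{i/2}EG^i\right|+\int|y-\theta_l|^re^{C_0y^2}\,dQ_l+(2rt)^{r/2}\right\}.
$$

*Proof.* Let $\psi(x)=\phi_v(x)\exp\{x^2/(8v)\}$. For $v\ge v_0/2$ and all $i\ge0$, Cauchy's estimate on a circle of radius one gives

$$
|\phi_v^{(i)}(x-y)|/i!\le C\phi_v(x)\exp\{|x|(1+|y|)/v\}\le C\psi(x)e^{C_0y^2}.
$$

Expand $\phi_v(x-y)$ about $y=\theta_l$ to degree $r-1$, and integrate against $Q_l-w_l\mathscr N(\theta_l,t)$. For small $t_0$, the Cauchy–Schwarz inequality bounds the normal part of the remainder by $C\psi(x)(2rt)^{r/2}$. By (4), $|f_{P,v}-f_0|$ is therefore at most $C\psi$ times the sum in the statement. Finally, $K\le\int(f_{P,v}-f_0)^2/f_{P,v}$ and $f_{P,v}(x)\ge ce^{-C|x|}\phi_v(x)$, so that $\int\psi^2/f_{P,v}\le C$. □

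## 4. THE PROBABILITY OF IMITATING A NORMAL CLOUD

If $t$ is about $\varepsilon^{2/r}$, then on $A_\varepsilon$ the measure $P$ must match about $r$ normal moments at each true mean. The following proposition charges the whole cost of doing so to the first few atoms. The later atoms remain available for a second, independent estimate.

PROPOSITION 1. *Fix* $0<\eta\le1/28$ *and let* $\tau=\min\{j:U_{j+1}\le\varepsilon^\eta\}$. *For all small* $\varepsilon$, *all even* $r\in[1/\eta,L^{1/2}]$, *all* $v$ *with* $t\ge\varepsilon^{2/r}$, *and all* $j\le L^2$,

$$
\Pi\{A_\varepsilon,\ \tau=j\mid v,(V_i,Z_i)_{i\ge j}\}\le C^j\varepsilon^{kr(1/2-7\eta)},\tag{14}
$$

*where* $C$ *does not depend on* $r$ *or* $\eta$.

We will use this together with Markov's bound

$$
\Pi(\tau>j)\le\varepsilon^{-\lambda}\{E(1-V)^\lambda\}^j\qquad(\lambda>0).\tag{15}
$$

*Proof of Proposition* 1. Put $\delta=t^{1/2}$ and $m=\lfloor(1-\eta)r/2\rfloor$. All estimates below are uniform in $r$, $v$ and $j$; note that $r\log L=o(L)$. For a finite set $S$ of indices, let

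$$
\Gamma(S)=\prod_{i\in S}p_i\prod_{i,i'\in S,\ i<i'}(Z_i-Z_{i'})^2.
$$

We first show that, on $A_\varepsilon\cap\{\tau=j\}$, some $S\subset\{1,\ldots,j-1\}$ satisfies

$$
|S|=km-1,\qquad \Gamma(S)\ge\varepsilon^{km^2/r+o(r)}.\tag{16}
$$

Let $h=c\delta/m$ with $c$ small, and consider the $km$ intervals

$$
\theta_l+[(2i-1)h,\,2ih]\qquad(l\le k,\ i\le m).
$$

Each lies within $\delta$ of its $\theta_l$ and has $\mu_t$-mass at least a constant times $1/m$. Intervals with the same $l$ are at least $h$ apart. Since $\delta^2<v_0$, those with different $l$ are a fixed distance apart.

Let $q$ have degree less than $km$, with $\int q^2\,d\mu_t=1$. Each interval contains a point at which $|q|\le Cm^{1/2}$. In the Lagrange formula for $q$ based on these points, the denominators are at least $\delta^{m-1}e^{-O(r\log r)}$ in absolute value. The numerators are at most

$$
\delta^{-1}\prod_l(|y-\theta_l|+\delta)^m\le\delta^{-1}C^m\{|\omega(y)|+\delta\}^m.
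$$

Consequently

$$
\|q\|\le\varepsilon^{-m/r-o(1)},\qquad |q(y)|\le\varepsilon^{-o(1)}\{1+|\omega(y)|/\delta\}^m.
$$

By (12), $|\int q^2\,dP-1|\le\varepsilon^{\eta-o(1)}$. By (13) and the inequality $\delta^r\ge\varepsilon$, we have $\int(1+|\omega|/\delta)^r\,dP\le\varepsilon^{-o(1)}$. Hölder's inequality then gives

$$
\sum_{i>j}p_iq(Z_i)^2\le\varepsilon^{-o(1)}U_{j+1}^{1-2m/r}\le\varepsilon^{\eta^2-o(1)}.
$$

Thus $\sum_{i\le j}p_iq(Z_i)^2\ge1/2$ for every such $q$. In other words, the $km\times km$ moment matrix of $\sum_{i\le j}p_i\delta_{Z_i}$ dominates half that of $\mu_t$.

By Heine's formula, the determinant of this moment matrix for a measure $\nu$ is

$$
\frac1{(km)!}\int\prod_{i<i'}(y_i-y_{i'})^2\,d\nu^{\otimes km}.
$$

For $\mu_t$, placing one point in each interval bounds it below by

$$
\delta^{km(m-1)}e^{-O(r^2\log r)}\ge\varepsilon^{km^2/r+o(r)}.
$$

For the discrete measure it is the sum of $\Gamma(S)$ over the subsets of $\{1,\ldots,j\}$ of size $km$. There are at most $L^{2km}=\varepsilon^{-o(r)}$ of these. Take the largest term and delete one index, choosing $j$ if it is present. By (11), deletion reduces $\Gamma$ by at most a factor $(CL^2)^{2km}$. This proves (16).

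Now fix $S$ and put $d=km-1$. By (5), the density of $V$ is at most $CV^{a-1}/(1-V)$. On $\{U_j>\varepsilon^\eta\}$, the law of the first $j-1$ sticks is therefore at most $C^j\varepsilon^{-\eta}$ times that of independent $\mathrm{Be}(a,1)$ sticks. Under the latter law, $(p_1,\ldots,p_{j-1})$ has density

$$
\prod_{i<j}ap_i^{a-1}U_i^{-a}.
$$

For $i\in S$, bound the factor by $a/p_i$. For $i\notin S$, increase the factor by removing from the sum $U_i$ all weights indexed by $S$. For fixed $(p_i)_{i\in S}$, the factors with $i\notin S$ are now exactly the density of $\mathrm{Be}(a,1)$ stick-breaking applied to a stick of length $u=1-\sum_Sp_i$.

Up to the factor $C^j\varepsilon^{-\eta}$, we may thus compute with

$$
P=\sum_{i\in S}p_i\delta_{Z_i}+uP',
$$

where $(\log p_i,Z_i)_{i\in S}$ is integrated against Lebesgue measure, and $P'$ is a random probability measure whose law does not depend on these variables. On our event $u\ge U_j>\varepsilon^\eta$. By (11) we may therefore assume that the absolute moments of $P'$ up to order $2d$ are at most $1/\varepsilon$.

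Fix $P'$, and confine $u$ to one of $O(\varepsilon^{-2})$ intervals of length $\varepsilon^2$. By (12), the vector

$$
\Bigl(\sum_{i\in S}p_iZ_i^{\,e}\Bigr)_{e=0}^{2d-1}
$$

lies in a fixed cube of side $\varepsilon^{1-o(1)}$. Its Jacobian with respect to $(\log p_i,Z_i)_{i\in S}$ is a confluent Vandermonde determinant, with absolute value $\Gamma(S)^2$. Where $\Gamma(S)>0$ the map is at most $d!$-to-one, since a measure with $d$ atoms is determined among such measures by these moments. The relevant volume is thus at most

$$
d!\,\varepsilon^{2d-2km^2/r-o(r)}.
$$

Summing over $S$ and over the intervals for $u$ bounds the left side of (14) by $C^j$ times $\varepsilon$ to the power

$$
2km(1-m/r)-5-o(r).
$$

Since $|m/r-1/2|\le3\eta/2$ and $r\ge1/\eta$, this power is at least $kr(1/2-7\eta)$. □

## 5. RECOVERY AT NEARLY THE PARAMETRIC RATE

We need a stability property that holds uniformly in the superfluous atoms.

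LEMMA 4. *For each* $c>0$ *there exist* $e_0,C>0$ *with the following property. Let*

$$
P=Q+\sum_{l=1}^kq_l\delta_{z_l},\qquad P'=Q+\sum_{l=1}^kq'_l\delta_{z'_l}
$$

*be probability measures, with* $Q\ge0$ *and* $q_l,q'_l\ge c$. *Suppose that* $z_l,z'_l$ *are within* $e_0$ *of* $\theta_l$, *that* $v,v'$ *are within* $e_0$ *of* $v_0$, *and that the first* $2k$ *moments of both* $f_{P,v}$ *and* $f_{P',v'}$ *are within* $e\le e_0$ *of those of* $f_0$. *Then*

$$
|v-v'|+\sum_l(|q_l-q'_l|+|z_l-z'_l|)\le Ce.
$$

*Proof.* Assume that $s=v-v'\ge0$. The first $2k$ moments of $P*\mathscr N(0,s)$ and $P'$ agree to $O(e)$, and those of $P$ and $P_0$ agree to $O(e_0)$. Let $\chi(y)=\prod_l(y-z'_l)^2$. Then $\int\chi\,dP\ge\int\chi\,dP'$, and $\int\chi''\,dP=2\sum_lw_l\omega'(\theta_l)^2+O(e_0)$. Since

$$
\int\chi\,d\{P*\mathscr N(0,s)\}=\int\chi\,dP+\frac s2\int\chi''\,dP+O(s^2),
$$

we obtain $s=O(e)$ when $e_0$ is small.

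The first $2k$ moments of $P-P'$ are now $O(e)$. Integrating $(y-z'_l)\prod_{i\ne l}(y-z_i)(y-z'_i)$ gives $z_l-z'_l=O(e)$. Inverting a Vandermonde matrix gives the bound on the weights. □

*Proof of Theorem* 1. For the lower bound on $m_n$, impose the following independent requirements:

- $0<t\le\varepsilon$, and $|Z_l-\theta_l|\le\varepsilon$ for $l\le k$;
- $V_l$ is within $\varepsilon$ of $w_l/(w_l+\cdots+w_k)$ for $l<k$, and $1-V_k\le\varepsilon$;
- $\int\exp\{(C_0+1)y^2\}\,dP^{(k+1)}\le C$.

By (10), the last has probability at least $1/2$ for large $C$. Together they have probability at least $\varepsilon^{2k+b+o(1)}$. Lemma 3 with $r=2$, assigning the remainder of the stick to $Q_1$, gives $K\le C\varepsilon^2$. Hence Lemma 1 yields

$$
\log m_n\ge-\{k+b/2+o_p(1)\}\log n.\tag{17}
$$

For the upper bounds, call an event negligible if its prior probability is $O(\varepsilon^{2k+b+1})$. Apply Proposition 1 with its parameter equal to $1/28$. By (15), $\{\tau>C_1L\}$ is negligible for large $C_1$. Summing (14) over $j\le C_1L$, we can fix an even $r\ge\max(28,2/a)$ for which $A_\varepsilon\cap\{t\ge\varepsilon^{2/r}\}$ is negligible. On the rest of $A_\varepsilon$, Lemma 2 gives

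$$
|t|=O(\varepsilon^{2/r}),\qquad \int\rho^r\,dP=O(\varepsilon).\tag{18}
$$

Fix $0<\eta<1$ and $0<\gamma<\eta/4$. Constants may now depend on $r$, $\eta$ and $\gamma$. Put

$$
\varepsilon_1=\varepsilon^{1-\gamma},\qquad J=\min\{j:U_{j+1}\le\varepsilon_1\}.
$$

If $U_j>\varepsilon_1$, then by (8) the conditional probability that $p_j\rho(Z_j)^r\le C\varepsilon$, given the earlier sticks and atoms, is at most $C\varepsilon^{\gamma/r}E(V^{-1/r})$. Apart from a negligible event, (18) therefore forces $J\le J_0$ for a constant $J_0$. By (5), we may also assume that $V_j\ge\varepsilon^{C}$ for $j\le J_0$.

Fix the value of $J$, and write $(q_1,\ldots,q_J)=(p_1,\ldots,p_{J-1},U_J)$ for the weights of the truncation $P_J$. By (11) and (18), the first $2k$ moments of $f_{P_J,v}$ are within $\varepsilon_1L^C$ of those of $f_0$, and

$$
\int\rho^r\,dP_J\le2\varepsilon_1.\tag{19}
$$

The first $2k$ moments of $P_J$ thus approach those of $P_0$. In particular $\int\omega^2\,dP_J\to0$, and $P_J$ approaches $P_0$ weakly, uniformly on this event. There is consequently a set $S$ of $k$ atoms, one within $o(1)$ of each $\theta_l$, with weights at least $\min w_l/(2J_0)$. We fix $S$ and its matching to the $\theta_l$; the number of choices is bounded.

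Let $b_1=(b-\gamma)_+$. Then $g(\xi)\le CV^a(1-V)^{b_1}$, and $\Pi(U_{J+1}\le\varepsilon_1\mid U_J)\le C(\varepsilon_1/U_J)^{b_1}$. Integrating out $V_J$ and using (9), we are left with a density at most

$$
C\varepsilon_1^{b_1}\frac{V_1^a\cdots V_{J-1}^a}{q_1\cdots q_J}\tag{20}
$$

in the weights, atoms and variance.

Fix the weights and atoms outside $S$. There remain $2k$ coordinates: $k-1$ weights, $k$ atoms and $v$. By Lemma 4 they lie in a set of diameter at most $\varepsilon_1L^C$. Each weight outside $S$ exceeds a fixed power of $\varepsilon$, and so contributes $\int dq/q=O(L)$. Therefore

$$
\Pi(A_\varepsilon)\le L^C\varepsilon_1^{2k+b_1}+O(\varepsilon^{2k+b+1}).\tag{21}
$$

Since $\gamma$ is arbitrary, (17), (21) and Lemma 1 give the expansion of $\log m_n$.

Suppose in addition that $U_{k+1}>\varepsilon^{1-\eta}$. Then $J\ge k+1$, and some $j\le k+1$ lies outside $S$. If $j<J$ and $V_j\le\varepsilon^{\eta/2}$, then (20) supplies an extra factor $\varepsilon^{a\eta/2}$. Otherwise $q_j\ge\varepsilon^{1-\eta/2}$. In that case (19) gives $\rho(Z_j)\le C\varepsilon^{\eta/(4r)}$, and (8) supplies an extra factor of this order. Neither exponent depends on $\gamma$. Taking $\gamma$ small, we obtain

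$$
\Pi(A_\varepsilon,\ U_{k+1}>\varepsilon^{1-\eta})\le\varepsilon^{2k+b+c}
$$

for some $c>0$.

By Lemma 1 and (17), with $\varepsilon=n^{-1/2+o(1)}$ as in that lemma, the events $A_\varepsilon$, (18) and $U_{k+1}\le\varepsilon^{1-\eta}$ all hold asymptotically. Apply Lemma 4 to $(P_k,v)$ and $(P_0,v_0)$, with $Q=0$ and $e=\varepsilon^{1-\eta}L^C$. Since $d_1(P,P_k)\le U_{k+1}L^C$ by (11), the remaining assertions follow. □

## 6. DISSOLUTION UNDER LIGHT TAILS

### 6·1. *Confining the small atoms*

Assume now the hypotheses of Theorem 2. Define

$$
\kappa=\frac{\beta-1}{\beta},\qquad B=\frac{\beta b^{1/\beta}}{(\beta-1)^\kappa},\qquad \Psi(r)=\frac{BL^{1+\kappa}}{(1+\kappa)r^\kappa}.
$$

The constant $B$ is chosen so that $\sup_{x>0}(\lambda x-bx^\beta)=(\lambda/B)^{1/\kappa}$.

PROPOSITION 2. *As* $\varepsilon\to0$, *uniformly over integers* $r\in[2/a,L^{1/2}]$,

$$
\Pi\left(\int\rho^r\,dP\le\varepsilon\right)\le\exp[-\{1-o(1)\}\Psi(r)],\tag{22}
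$$

$$
\Pi\left\{\int|y-\theta_1|^re^{C_0y^2}\,dP\le L(Cr)^r\varepsilon\right\}\ge\exp[-\{1+o(1)\}\Psi(r)].\tag{23}
$$

*Proof.* Put $x_j=-\log U_j$ and $z_j=(L-x_j)/r$. The event in (22) requires $\rho(Z_j)\le(\varepsilon/p_j)^{1/r}$ for every $j$. Given the sticks these requirements are independent, and by (8) the $j$th has probability at most

$$
D_j=CV_j^{-1/r}e^{-z_j}.
$$

Since $(1-V)^{-1}=1+e^\xi$, Laplace's method gives

$$
\log E\{V^{-a/2}(1-V)^{-\lambda}\}\le\{1+o(1)\}(\lambda/B)^{1/\kappa}\qquad(\lambda\to\infty).
$$

For fixed $0<\eta<1$, there is thus a $z_0>0$ such that

$$
Ce^{-z}E\{V^{-1/r}(1-V)^{-(1-\eta)Bz^\kappa}\}\le1\qquad(z\ge z_0).
$$

Let $F(x)=\int_x^\infty B\{(L-y)_+/r\}^\kappa\,dy$. Then $F(0)=\Psi(r)$, and $F(x_j)-F(x_{j+1})\le-Bz_j^\kappa\log(1-V_j)$ when $z_j\ge0$. It follows that

$$
\exp[(1-\eta)\{F(0)-F(x_j)\}]\prod_{i<j}D_i
$$

is a nonnegative supermartingale when stopped at $\sigma=\min\{j:z_j<z_0\}$. This time is almost surely finite, and $F(x_\sigma)=O(r)=o\{\Psi(r)\}$. The probability in (22) is at most $E\prod_{i<\sigma}D_i$. Optional stopping, followed by $\eta\to0$, proves (22).

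For (23), define a deterministic sequence by $x_1=0$ and

$$
z_j=\frac{L-x_j}{r}+\log L,\qquad h_j=\left\{\frac{z_j}{b(\beta-1)}\right\}^{1/\beta},\qquad x_{j+1}=x_j+h_j,
$$

stopping at the first $J$ with $x_{J+1}\ge L$. Uniformly in $j\le J$, we have $h_j\to\infty$ and $h_j=o(L)$. In particular $J\le L$.

Require $\xi_j\ge h_j$ and $|Z_j-\theta_1|\le e^{-z_j}$ for $j\le J$. Minus the logarithm of the probability of this event is at most

$$
\{1+o(1)\}\sum_j(bh_j^\beta+z_j)=\{1+o(1)\}\sum_jBz_j^\kappa h_j=\{1+o(1)\}\Psi(r).
$$

The last step is a Riemann sum approximation, and uses $\log L=o(L/r)$.

On this event $p_j|Z_j-\theta_1|^r\le\varepsilon$ for $j\le J$, and $U_{J+1}\le\varepsilon$. By (10), independently and with probability at least $1/2$, the integral in (23) taken against $P^{(J+1)}$ is at most $(Cr)^r$. This proves (23). □

Propositions 1 and 2 suggest that the total cost of $t=\varepsilon^{2/r}$ is

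$$
\Phi(r)=krL/2+\Psi(r).
$$

Let $\bar r$ be its minimiser over $r>0$, and put $\bar\Phi=\Phi(\bar r)$. Differentiation gives

$$
\bar r^{\,1+\kappa}=\frac{2B\kappa L^\kappa}{k(1+\kappa)},\qquad \bar\Phi=\frac{1+\kappa}{2\kappa}k\bar rL,\qquad \frac{\Phi(z\bar r)}{\bar\Phi}=\frac{\kappa z+z^{-\kappa}}{1+\kappa}.\tag{24}
$$

Thus $\bar r$ is of the order of a positive power of $L$, and $\bar r^2=o(L)$. When $L\sim\frac12\log n$, we have $\bar r\sim r_n$, and $\bar\Phi$ is asymptotic to the magnitude of the expression in Theorem 2(iii).

### 6·2. *A matching construction*

PROPOSITION 3. *With* $r=\lfloor\bar r\rfloor$, *as* $\varepsilon\to0$,

$$
\Pi\{K^{1/2}\le\varepsilon\exp(Cr\log r)\}\ge\exp[-\{1+o(1)\}\bar\Phi].
$$

*Proof.* Restrict $t$ to $[\varepsilon^{2/r},2\varepsilon^{2/r}]$, which has probability $e^{-o(rL)}$, and put $\delta=t^{1/2}$. Let $x_i$ and $\lambda_i$ be the nodes and weights of the $r$-point Gauss rule for $\mathscr N(0,1)$. The rule is exact in degrees below $2r$. Its nodes satisfy $|x_i|\le Cr^{1/2}$ and are at least $cr^{-1/2}$ apart (Szegő, 1975, Ch. 6). Also, $1/\lambda_i$ is the sum of the squares of the first $r$ orthonormal Hermite polynomials at $x_i$, so that $\lambda_i\ge e^{-O(r\log r)}$.

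We first describe a nominal configuration. Place $kr$ *principal* atoms at the points $\theta_l+\delta x_i$, with weights $w_l\lambda_i$. Let $w_*\ge w_1/r$ be the largest of these weights with $l=1$, and put

$$
M=\lceil r^{3/2}\rceil,\qquad \zeta=2^{-M}.
$$

Reduce the weight of that atom to $w_*/2$. At the same point place *auxiliary* atoms with weights $w_*2^{-2},\ldots,w_*2^{-M}$. The remaining mass $w_*\zeta$ is reserved for the rest of the stick. Assign the $J=kr+M-1$ atoms to the indices $1,\ldots,J$ in decreasing order of weight.

Because of the auxiliary atoms, each nominal weight, including the final remainder, is at least $c/r$ times its predecessor. Whenever all the weights are within a factor two of their nominal values, we therefore have $|\xi_j|\le C\log r$ for $j\le J$. By (5) and (9), the density of $(p_1,\ldots,p_J,U_{J+1})$ is then at least $e^{-o(rL)}$.

Require each of the $J$ locations to be within $\delta\zeta$ of its nominal value. Require the auxiliary weights and $U_{J+1}$ to be between $1$ and $1+\zeta$ times their nominal values. The probability of the first requirement times the volume of the second is at least

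$$
\exp\{-O(r^{1/2}L+r^3)\}=e^{-o(rL)}.
$$

Independently, require $P^{(J+1)}$ to satisfy the event in (23).

Let $Q_l$ consist of the atoms placed near $\theta_l$, with $U_{J+1}P^{(J+1)}$ added to $Q_1$. Define

$$
e_{li}=\int\left(\frac{y-\theta_l}{\delta}\right)^i dQ_l-w_lEG^i\qquad(l\le k,\ 0\le i<r).
$$

These are affine functions of the principal weights. The linear part is block Vandermonde, and both it and its inverse have entries at most $e^{O(r\log r)}$.

At the nominal principal weights, $|e_{li}|\le\zeta e^{O(r\log r)}$. This follows from exactness of the Gauss rule, together with the fact that the scaled absolute moments of $P^{(J+1)}$ up to order $r$ are at most $e^{O(r\log r)}$, by (23) and $\delta^r\ge\varepsilon$. Since $\zeta e^{Cr\log r}\to0$ for every $C$, any principal weights giving $\max|e_{li}|\le k\zeta$ are within a factor two of their nominal values.

The total mass equals one exactly when $\sum_le_{l0}=0$. We may therefore parametrise the $kr-1$ free principal weights by the $e_{li}$ with $(l,i)\ne(1,0)$. For these, impose

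$$
|e_{li}|\le\zeta\varepsilon\delta^{-i},
$$

noting that the right side is at most $\zeta$. By Hadamard's inequality, the corresponding set of weights has volume at least

$$
e^{-o(rL)}\prod_{l=1}^k\prod_{i=0}^{r-1}\varepsilon^{1-i/r}=\exp\{-krL/2-o(rL)\}.
$$

Every term in the bound of Lemma 3 is now at most $\varepsilon e^{O(r\log r)}$. Multiplying the probabilities completes the proof. □

### 6·3. *The posterior*

*Proof of Theorem* 2. Apply Proposition 3 with $\varepsilon=n^{-1/2}\exp\{-(\log n)^{3/4}\}$. Lemma 1 gives

$$
\log m_n\ge-\{1+o_p(1)\}\bar\Phi.\tag{25}
$$

From now on take $\varepsilon$ as in Lemma 1. This changes $\bar r$ and $\bar\Phi$ only by factors $1+o(1)$.

Define $R$ by $t=\varepsilon^{2/R}$ when $0<t<1$. Put $R=0$ when $t\le0$, and $R=\infty$ when $t\ge1$. We bound $\Pi(A_\varepsilon\mid v)$ uniformly in each of three ranges of $R$, determined by a large constant $M$.

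Fix $0<\eta\le1/28$, with $\tau$ as in Proposition 1. As $\lambda\to\infty$, $E(1-V)^\lambda\to0$. Hence (15), with $\lambda$ a large constant, gives

$$
\Pi(\tau>\eta\bar rL)\le e^{-2\bar\Phi}.\tag{26}
$$

First suppose that $R\le\bar r/M$. Take an even $r\in[\bar r/M,\bar r/M+2]$. Lemma 2 gives $\int\rho^r\,dP\le\varepsilon^{1-o(1)}$ on $A_\varepsilon$. By (22), $\Pi(A_\varepsilon\mid v)\le e^{-2\bar\Phi}$ if $M$ is large.

Next suppose that $R\ge M\bar r$. Take an even $r\in[M\bar r-2,M\bar r]$, and sum (14) over $j\le\eta\bar rL$. With (26), this gives $\Pi(A_\varepsilon\mid v)\le2e^{-2\bar\Phi}$ if $M$ is large. The choice of $M$ can be made independently of $\eta$.

In the remaining range, take an even $r\in(R-2,R]$. Then $t^{r/2}\ge\varepsilon\ge t^{(r+2)/2}$. On $A_\varepsilon\cap\{\tau=j\}$, inequality (13) and the bound $U_j>\varepsilon^\eta$ imply that

$$
\int\rho^{r+2}\,dP^{(j)}\le\varepsilon^{1-2\eta}.
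$$

This event depends only on the variables conditioned upon in (14), and $P^{(j)}$ is a copy of $P$. We may therefore multiply (14) by (22), the latter applied with $\varepsilon^{1-2\eta}$ and $r+2$. Summing over $j\le\eta\bar rL$ gives

$$
\Pi(A_\varepsilon\mid v)\le e^{-2\bar\Phi}+\exp\{-\Phi(R)+C_M\eta\bar\Phi\},
$$

where $C_M$ does not depend on $\eta$.

The last ratio in (24) is strictly convex in $z$, with minimum one at $z=1$. Since $\eta$ is arbitrary, we conclude that

$$
\Pi(A_\varepsilon)\le e^{-\{1-o(1)\}\bar\Phi},\qquad \Pi(A_\varepsilon,\ |R/\bar r-1|>\gamma)\le e^{-(1+c_\gamma)\bar\Phi},
$$

for each $\gamma>0$ and some $c_\gamma>0$. Together with (25) and Lemma 1, these prove (iii). They also show that $A_\varepsilon$ holds asymptotically and that $R/\bar r\to1$ under the posterior. The first assertion of (i) follows, since $\log t=-2L/R$.

We may now work on $A_\varepsilon\cap\{1/2\le R/\bar r\le2\}$. There $\delta=t^{1/2}$ tends to zero, and $\varepsilon$ is smaller than every fixed power of $\delta$. Let $I_l$ be the set of points whose nearest true mean is $\theta_l$. For fixed $i\ge0$, put

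$$
q(y)=(y-\theta_l)^i\prod_{l'\ne l}\left(\frac{y-\theta_{l'}}{\theta_l-\theta_{l'}}\right)^{i+1}.
$$

On the whole line, $|q(y)-(y-\theta_l)^i1_{I_l}(y)|\le C_i|\omega(y)|^{i+1}$. By (13) and the Cauchy–Schwarz inequality, $\int|\omega|^{i+1}\,dP=O(\delta^{i+1})$. Also $\int q\,d\mu_t=w_l\delta^iEG^i+O(\delta^{i+1})$. Hence (12) yields

$$
\int_{I_l}\left(\frac{y-\theta_l}{\delta}\right)^i dP=w_lEG^i+O(\delta).\tag{27}
$$

The method of moments gives the weak limit in (ii). The limit has no atoms, so $\max_jp_j\to0$.

Finally, (27) and the weak limit show that $\int\min_l|y-\theta_l|\,dP$ is of exact order $\delta$. This integral is a lower bound for $d_1(P,P_0)$. Adding $C\sum_l|P(I_l)-w_l|=O(\delta)$ gives an upper bound, which completes the proof of (i). □

## 7. DISCUSSION

The two regimes arise from the cost of using up the stick. To represent $P_0$ with $k$ atoms, the prior must reduce the remaining mass to about $n^{-1/2}$ in one step. With exponential tails, dividing this reduction among several steps saves nothing to first order, while each extra atom has to be placed near a true mean. With lighter tails, many short steps are much cheaper than one long step. The atoms they create must be accommodated, and the posterior makes room for them by lowering the variance, as (4) permits. By Corollary 1, this happens even when the truncation error is negligible, so a diagnostic for truncation will not reveal it.

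Our results are pointwise in $f_0$. They concern univariate kernels with a common variance, identically distributed sticks and fixed hyperparameters. Tails between the two regimes, such as $-\log g(x)\sim x\log x$, are not covered, and we make no claim about the number of distinct $Y_i$. Since $r_n$ grows very slowly, (7) should not be used as a numerical approximation at ordinary sample sizes. It does show that, when the mixing distribution is the object of inference, there is an asymptotic reason to prefer beta or probit-normal sticks to logit-normal ones.
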